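\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\ud}{\underline d}
\newcommand{\ta}{\tilde{\bm a}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}

\begin{document}

\title{Tight Regret Bounds For Online Chance Constrained\\ Resource Allocation Under Dual Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how far the $O(\sqrt n)$ guarantee of Chen et al.\ for the online resource allocation problem (RAP) with Gaussian chance constraints can be improved when dual prices are stable. The $n$ requests are i.i.d.\ with bounded nonnegative coefficients, the variances obey a mild lower bound, and the dual function of the nominal linear program grows with order $\gamma\ge1$ around its minimizer. With linear constraints, quadratic growth gives $O(\log n)$ regret. With chance constraints, we show that the minimax regret under quadratic growth is $\Theta(n^{1/3})$ if the request distribution is unknown and $\Theta(n^{1/4})$ if it is known. For general $\gamma$ the two exponents are $\frac12-\frac1{3\gamma}$ and $\frac12-\frac1{2\gamma}$, and we find the rate for every number of historical samples. The lower bounds apply to the sum of regret and constraint violation. Their distributions depend on $n$, but need only one resource, accept/reject decisions and equal variances. The upper bounds are attained by an algorithm that never violates a constraint.
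\end{abstract}

\section{Introduction}

\subsection{Background}
In the online RAP, $n$ requests arrive in sequence. Each must at once be rejected or served by one of $k$ schemes, which earns revenue and draws on $m$ resources. Chen et al.~\cite{chen2022,chen2023} considered the case in which only a Gaussian forecast of the consumption is available, as with transportation times in order fulfillment. Their chance constraints add to the mean consumption of each resource a safety term, proportional to the square root of its total variance. They linearized this term, applied the online primal-dual method of \cite{lsy}, and proved that regret and constraint violation are $O(\sqrt n)$.

The safety term is itself $O(\sqrt n)$. A guarantee has to be of smaller order before it can distinguish a policy that manages risk well from one that ignores it. For linear constraints, the usual route below $\sqrt n$ is a growth condition on the dual function, and quadratic growth leads to logarithmic regret. One might expect the same for chance constraints, since the safety term changes the consumption per request by only $O(n^{-1/2})$. We show that this expectation is false and find the correct rates.

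\subsection{Related Works}
For linear constraints and finitely many request types, bounded regret is attainable \cite{jk,vb}, even with unknown arrival probabilities \cite{lz}. For more general distributions, logarithmic or nearly logarithmic regret holds under nondegeneracy or second-order growth conditions \cite{ly,bray,ma}. Growth of general order $\gamma$ is used in \cite{gao}. The closest lower bounds are those of Besbes, Kanoria and Kumar \cite{bkk} and Zhang \cite{zhang}. They obtain polynomial regret when little mass lies near the acceptance cutoff, with an exponent that corresponds to $\frac12-\frac1{2(\gamma-1)}$ for $\gamma>2$. Proposition~\ref{prop:linear} below shows that linear constraints cannot produce our exponents.

Online bin packing with chance constraints is studied in \cite{cohen}, with multiplicative guarantees. For the online chance constrained RAP, the best regret bound that we know of is the $O(\sqrt n)$ bound of \cite{chen2022,chen2023}, and we know of no published lower bound that separates it from the linear problem.

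Several of our tools are borrowed. Replacing a square root by its tangents is a known device in offline robust optimization \cite{bs}. Re-solving an empirical linear program with the remaining capacity follows \cite{ly}, and the martingale analysis of that capacity follows \cite{jk}. The lower bound uses Le Cam's two-point method.

\subsection{Main Contributions}
All results are under Assumption~\ref{ass}, and Table~\ref{tab:rates} summarizes them.
\begin{enumerate}
\item[(1)] We construct one-resource examples on which regret plus violation is $\Omega(n^{1/2-1/(3\gamma)})$ for every policy that does not know the distribution. For $\gamma=2$, the dual function can even be taken smooth and strongly convex.
\item[(2)] We give an algorithm that attains this rate for any fixed $m$ and $k$, with no logarithmic loss and no violation.
\item[(3)] We determine the value of data. With $N$ historical requests, the minimax rate does not improve until $N$ exceeds $n^{1-1/(3\gamma)}$. It then falls like $N^{-1/2}$, and $N=n$ is as good as knowing the distribution.
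\end{enumerate}

\begin{table}[ht]
\centering\small
\renewcommand\arraystretch{1.3}
\caption{worst-case regret under dual growth of order $\gamma$.}\label{tab:rates}
\begin{tabular}{lccc}
\toprule
& $\gamma=1$ & $\gamma=2$ & $\gamma>2$\\
\midrule
Linear constraints, unknown distribution & $O(1)$ & $O(\log n)$ & $O(n^{1/2-1/(2\gamma-2)})$\\
Chance constraints, known distribution & $O(1)$ & $\Theta(n^{1/4})$ & $\Theta(n^{1/2-1/(2\gamma)})$\\
Chance constraints, unknown distribution & $\Theta(n^{1/6})$ & $\Theta(n^{1/3})$ & $\Theta(n^{1/2-1/(3\gamma)})$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} sets up the model and its linearization. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:concl} concludes. Proofs are in the appendices.

\section{Model Description}\label{sec:model}
We first recall the problem of \cite{chen2022}, then state the assumptions, and finally express the problem as a choice among linear problems.

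\subsection{Stochastic Programming Problem}
Serving request $t$ by scheme $l\in\{1,\dots,k\}$ earns $c_{tl}$. Its consumption of resource $j$ is Gaussian with mean $a_{tjl}$ and variance $K_{tjl}$, independently across requests. These parameters are revealed on arrival, and the realized consumption is not observed. Scheme $l=0$ is rejection and has zero coefficients. The capacity vector is $n\bm d$.

As shown in \cite{chen2022}, a chance constraint and a normalized conditional expectation constraint on resource $j$ merge into one second-order cone constraint with a safety factor $\psi_j$. We take $\psi_j>0$, which holds for confidence levels above $50\%$. With $v_{tjl}=\psi_j^2K_{tjl}$, the hindsight problem is
\begin{equation}\label{eq:ccp}
\begin{aligned}
\hat R_n=\max_{l_1,\dots,l_n}\quad&\sum_{t=1}^n c_{tl_t}\\
\text{s.t.}\quad&g_j:=\sum_{t=1}^n a_{tjl_t}+\sqrt{\sum_{t=1}^n v_{tjl_t}}\le nd_j,\quad j=1,\dots,m.
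\end{aligned}
\end{equation}
An online policy may be randomized. Its regret and violation are
\[
\Reg=\E\Big[\hat R_n-\sum_{t=1}^n c_{tl_t}\Big],\qquad \Vio=\E\big\|(\bm g-n\bm d)^+\big\|_2 .
\]
We call a policy \emph{feasible} if $\bm g\le n\bm d$ on every sample path.

The benchmark is the integer optimum, as in Theorem~4 of \cite{chen2022}. The continuous conic relaxation is too weak at our scale. For example, if $m=k=1$, $c=a=v=1$ and $d=1/2$, its value is $n/2-\sqrt n/2+O(1)$, whereas $\hat R_n=n/2-\sqrt{n/2}+O(1)$.

\subsection{Dual Growth}
We omit the index $t$ for a generic request and write $\bm a_l,\bm v_l\in\mathbb R^m$. Maxima over $l$ include $l=0$. The nominal dual function, which ignores the safety term, is
\[
D(\bm p)=\bm p^\top\bm d+\E\max_l\,(c_l-\bm p^\top\bm a_l),\qquad \bm p\ge\bm0 .
\]

\begin{assumption}\label{ass}
The parameters $m,k$, $\bm d\in(0,1]^m$, $L\ge1$, $\kappa>0$ and $\gamma\ge1$ are fixed.
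\begin{enumerate}
\item[(a)] Requests are i.i.d.\ from a distribution $\cP$, and $c_l,a_{jl},v_{jl}\in[0,1]$.
\item[(b)] There is $\bm p^*\ge\bm0$ such that $D(\bm p)\ge D(\bm p^*)+\kappa\|\bm p-\bm p^*\|_\infty^\gamma$ for all $\bm p\ge\bm0$ with $\|\bm p-\bm p^*\|_\infty\le1$.
\item[(c)] For each $j$, $\E\max_l(a_{jl}-Lv_{jl})\le d_j/4$.
\end{enumerate}
\end{assumption}
Part (c) says that nearly deterministic consumption cannot fill a resource. By dominated convergence, it holds for some $L$ whenever positive means come with positive variances. Atoms, ties and non-binding resources are all allowed.

Throughout, $C$ and $c_*$ are positive constants that depend only on the fixed parameters and may change from line to line. Unmarked norms are Euclidean, and $\ud=\min_jd_j$.

A policy knows $n$ and the fixed parameters, and receives $N$ independent historical requests from $\cP$. The setting of \cite{chen2022} is $N=0$. By $N=\infty$ we mean that $\cP$ is known. Define
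\begin{equation}\label{eq:rate}
r=n^{-1/(2\gamma)},\quad T=\big\lceil n^{1-1/(3\gamma)}\big\rceil,\quad M=\min\{n,\max\{N,T\}\},\quad \cR(n,N)=\frac{nr}{\sqrt M}.
\end{equation}
Thus $\cR(n,0)=\Theta(n^{1/2-1/(3\gamma)})$ and $\cR(n,\infty)=n^{1/2-1/(2\gamma)}$.

\subsection{Tangent Linear Problems}
Let $\underline s=\sqrt{\ud/(4L)}$, $S=[\underline s,1]^m$ and $\rho=1/(\underline s\sqrt n)$. We assume that $\rho\le\ud/4$; for smaller $n$, rejecting everything has bounded regret. For $\bm s\in S$ and $l=0,\dots,k$, put
\[
\tilde a_{jl}(\bm s)=a_{jl}+\frac1{2\sqrt n}\Big(s_j+\frac{v_{jl}}{s_j}\Big),\qquad\text{so that}\quad 0\le\tilde a_{jl}(\bm s)-a_{jl}\le\rho .
\]
Consider the linear constraints
\begin{equation}\label{eq:lin}
\sum_{t=1}^n\ta_{tl_t}(\bm s)\le n\bm d .
\end{equation}
The coefficient used in \cite{chen2022} is $a_{jl}+\sqrt{v_{jl}/n}$. It amounts to minimizing over $s_j>0$ separately for each request, and gives a relaxation of \eqref{eq:ccp}. A common $\bm s$ gives a restriction, and the best such restriction loses nothing.

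\begin{prop}\label{prop:tangent}
For every $\bm s\in S$, \eqref{eq:lin} implies $\bm g\le n\bm d$. Under Assumption~\ref{ass}, with probability at least $1-me^{-n\ud^2/8}$, every solution of $\bm g\le n\bm d$ satisfies \eqref{eq:lin} for some $\bm s\in S$.
\end{prop}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

\section{Solution Algorithm}\label{sec:alg}
The algorithm chooses $\bm s$ from data once, and recomputes dual prices in every round. We first describe the prices and their stability.

\subsection{Prices and Tie-Breaking}
For a request distribution $Q$, define
\[
D(\bm p;Q,\bm s,\bm b)=\bm p^\top\bm b+\E_Q\max_l\big(c_l-\bm p^\top\ta_l(\bm s)\big),\qquad U(Q,\bm s)=\min_{\bm p\ge\bm0}D(\bm p;Q,\bm s,\bm d).
\]
If $Q$ is an empirical distribution, then $D(\cdot\,;Q,\bm s,\bm b)$ is the dual function of a linear program (LP). This LP assigns the sampled requests fractionally to schemes $0,\dots,k$, and maximizes average revenue subject to the average of $\ta(\bm s)$ being at most $\bm b$.

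Let $\bm f_l=(c_l,\bm a_l,\bm v_l)\in\mathbb R^{2m+1}$. The \emph{rule} with weights $(\bm w,\bm w')$ chooses a scheme maximizing $\bm w^\top\bm f_l$. It breaks ties by maximizing $\bm w'^\top\bm f_l$, and then by the smallest index. We write $\bm f_\pi$ and $\ta_\pi$ for the coefficients of the scheme chosen by a rule $\pi$, averaged over the rule when $\pi$ is a mixture. The weight
\[
\bm w(\bm p,\bm s)=\Big(1,\,-\bm p,\,-\big(p_j/(2s_j\sqrt n)\big)_{j\le m}\Big)
\]
ranks the schemes by $c_l-\bm p^\top\ta_l(\bm s)$.

\begin{prop}\label{prop:ties}
Let $Q$ be empirical, $\bm s\in S$ and $\|\bm b-\bm d\|_\infty\le\ud/2$. Let $\bm p$ minimize $D(\cdot\,;Q,\bm s,\bm b)$. There is a finite mixture $\pi$ of rules with first weight $\bm w(\bm p,\bm s)$ such that $\bm z=\bm b-\E_Q\ta_\pi(\bm s)$ satisfies $\bm z\ge\bm0$ and $\bm p^\top\bm z=0$.
\end{prop}
\begin{proof}See Appendix~\ref{app:props}.\end{proof}

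Let $Q_t$ be the empirical distribution of the first $t$ requests, and let $Q_0$ be the point mass at the zero request. Define
\[
e(Q)=\sup_{\text{rules }\pi}\big\|(\E_Q-\E_{\cP})\bm f_\pi\big\|,\qquad
\chi(Q)=(\E_Q-\E_{\cP})\max_l(c_l-\bm p^{*\top}\bm a_l).
\]
Put $q=\min\{4,\gamma/(\gamma-1)\}$, with $q=4$ when $\gamma=1$.

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{ass}(a,b), the following hold for every request distribution $Q$ with coefficients in $[0,1]$ and every $\bm s\in S$.
\begin{enumerate}
\item[(a)] $\big(\E\,e(Q_t)^4\big)^{1/4}\le C(t+1)^{-1/2}$ for all $t\ge0$.
\item[(b)] Let $\|\bm b-\bm d\|_\infty\le\ud/2$ and $\delta=e(Q)+\|\bm b-\bm d\|$. Every minimizer $\bm p$ of $D(\cdot\,;Q,\bm s,\bm b)$ satisfies $\|\bm p-\bm p^*\|\le C(r+\delta^{q-1})$.
\item[(c)] $|U(\cP,\bm s)-D(\bm p^*)|\le C\rho$, and
$|U(Q,\bm s)-U(\cP,\bm s)-\chi(Q)|\le C\big(r\,e(Q)+e(Q)^q\big)$.
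\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:stab}.\end{proof}
The main sampling error $\chi(Q)$ does not depend on $\bm s$. It therefore cancels when two tangent problems are compared.

\subsection{Re-solving Algorithm}

\begin{algorithm}[ht]
\caption{Re-solving with One Tangent Selection}\label{alg}
\KwIn{$n,\bm d,L,\gamma$ and $N$ historical requests (simulated if $\cP$ is known)}
\KwOut{$l_1,\dots,l_n$}
If $N\ge T$, set $T_0=0$ and let $\hat Q$ be the empirical distribution of $M$ historical requests. Otherwise set $T_0=T$ and $\hat Q=Q_T$\;
As soon as $\hat Q$ is available, choose $\hat{\bm s}\in\arg\max_{\bm s\in S}U(\hat Q,\bm s)$\;
Set $\bm d_1=\bm d-(T_0\rho/n)\bm1$\;
\For{$t=1,\dots,n$}{
\If{$\|\bm d_t-\bm d\|_\infty>\ud/2$ {\rm or} $n-t<8/\ud$}{reject requests $t,\dots,n$ and stop\;}
Set $\bm s_t=\bm1$ if $t\le T_0$, and $\bm s_t=\hat{\bm s}$ otherwise\;
Obtain $\bm p_t,\pi_t,\bm z_t$ from Proposition~\ref{prop:ties} applied to $(Q_{t-1},\bm s_t,\bm d_t)$\;
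Draw a rule from $\pi_t$ and let $l_t$ be its choice for request $t$\;
Set $\bm u_t=\ta_{tl_t}(\bm s_t)+\bm z_t$ and $\bm d_{t+1}=\bm d_t-(\bm u_t-\bm d_t)/(n-t)$\;
}
\end{algorithm}

In Algorithm~\ref{alg}, $\bm d_t$ is the capacity per remaining round. The initial reserve $T_0\rho$ pays for the change of tangent. The planned slack $\bm z_t$ is charged as if it were consumed, which keeps $\bm d_t$ near $\bm d$ on non-binding resources too. The choice of $\hat{\bm s}$ is a nonconvex problem in $m$ variables, and we make no claim of efficiency when $m$ is large.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass}, for every $N\in\{0,1,\dots,\infty\}$, Algorithm~\ref{alg} is feasible and
\[
\Reg\le C\,\cR(n,N).
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The same analysis recovers the familiar rates for linear constraints. We record them so that the rows of Table~\ref{tab:rates} rest on the same growth condition.

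\begin{prop}\label{prop:linear}
Suppose that $\bm v\equiv\bm0$, $N=0$, and Assumption~\ref{ass}(a,b) holds. Then a feasible policy has regret at most $C$ if $\gamma<2$, at most $C\log(n+1)$ if $\gamma=2$, and at most $Cn^{1/2-1/(2\gamma-2)}$ if $\gamma>2$.
\end{prop}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\section{Lower Bound Examples}\label{sec:lower}

\subsection{Two Models}
Let $m=k=1$ and $d=1/4$, and let every request have $v=1$. With probability $1/2$ a request is \emph{small}, with mean $\varepsilon$ and revenue $c_\circ+\omega$. Otherwise it is \emph{large}, with mean $1$ and revenue $\frac12+\zeta$. The number $\varepsilon$ and the random variables $\omega,\zeta$ are given in Table~\ref{tab:models}.

If $u$ small requests are accepted, the room $B(u)$ left for large ones solves $B+\varepsilon u+\sqrt{B+u}=n/4$. Explicitly,
\begin{equation}\label{eq:B}
B(u)=\frac n4-\varepsilon u-y(u),\qquad y(u)=\sqrt{\frac{n+1}4+(1-\varepsilon)u}-\frac12 .
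\end{equation}
Set
\[
c_\circ=\frac{B(0)-B(n/2)}n,\qquad h=\frac{B(0)+B(n/2)}{2n}.
\]
Each model has a parameter $\vartheta$ with $|\vartheta|\le T^{-1/2}$. In both, a request is large with $\zeta>0$ with probability $h+\vartheta$.

\begin{table}[ht]
\centering\small
\renewcommand\arraystretch{1.3}
\caption{the hard distributions. Masses in the last column are unconditional and sum to $1/2$.}\label{tab:models}
\begin{tabular}{lccl}
\toprule
Model & $\varepsilon$ & $\omega$ & $\zeta$\\
\midrule
I (any $\gamma\ge1$) & $1/(8r\sqrt n)$ & $0$ & mass $h+\vartheta$ at $r/100$\\
&&& mass $\frac12-h-\vartheta$ at $-r/100$\\
\midrule
II ($\gamma=2$) & $n^{-1/4}/100$ & $\mathrm U[-\varepsilon^2,\varepsilon^2]$ & mass $h+\vartheta-\frac18$, uniform on $(\frac14,\frac12]$\\
&&& mass $\frac14$, uniform on $[-\frac14,\frac14]$\\
&&& mass $\frac38-h-\vartheta$, uniform on $[-\frac12,-\frac14)$\\
\bottomrule
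\end{tabular}
\end{table}

\begin{lemma}\label{lem:models}
For large $n$ and all $|\vartheta|\le T^{-1/2}$, both models satisfy Assumption~\ref{ass} with $L=1$ and $\kappa=1/64$. In Model~II, $D'$ is Lipschitz, $\frac13\le D''\le1$ almost everywhere on $(0,1)$, and $p^*=\frac12+o(1)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:models}.\end{proof}

\subsection{Regret Bounds}
Informally, the square root rewards pooling, so the hindsight optimum takes nearly all small requests or nearly none. Reversing this choice after $t$ rounds costs about $t/\sqrt n$. The two choices lead to prices that differ by about $r$, so their values differ by about $nr|\vartheta|$. Finding the sign of $\vartheta$ takes $\vartheta^{-2}$ samples. The two costs balance at $\vartheta^{-2}=T$. Even when $\vartheta=0$ is known, the fluctuation of future arrivals acts like a parameter of size $n^{-1/2}$.

\begin{thm}\label{thm:lower}
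Consider Model~I with any $\gamma\ge1$, or Model~II with $\gamma=2$. For all large $n$, every $N\in\{0,1,\dots,\infty\}$ and every policy, feasible or not, there is $|\vartheta|\le T^{-1/2}$ such that
\[
\Reg+\Vio\ge c_*\cR(n,N)-C .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give the minimax rate.

\begin{thm}\label{thm:minimax}
Fix $m,k\ge1$, $\gamma\ge1$, $L\ge1$, $0<\kappa\le1/64$ and $\bm d=\frac14\bm1$. Let $\Reg^*(n,N)$ be the infimum over feasible policies of the supremum of $\Reg$ over distributions satisfying Assumption~\ref{ass}. Uniformly in $N$,
\[
1+\Reg^*(n,N)=\Theta\big(\cR(n,N)\big).
\]
\end{thm}
\begin{proof}
Pad Model~I with unused resources and zero schemes. This adds $\frac14\sum_{j\ge2}p_j$ to $D$ and preserves Assumption~\ref{ass}. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}, noting that $\Reg^*\ge0$ and $\cR\ge1$.
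\end{proof}

\section{Conclusion}\label{sec:concl}
Under Assumption~\ref{ass}, the $O(\sqrt n)$ violation in \cite{chen2022} can be reduced to zero and the regret to $O(n^{1/2-1/(3\gamma)})$. No policy improves this order in the worst case over the class, even for the sum of regret and violation. In particular, logarithmic regret under quadratic growth does not carry over to chance constraints, and knowledge of the distribution changes the exponent from $1/3$ to $1/4$. These are minimax statements: the hard distributions vary with $n$, while the parameters of the class stay fixed. We have not determined the best rate for each fixed distribution, or the rate without Assumption~\ref{ass}(c).

\appendix

\section{Proofs of Propositions \ref{prop:tangent} and \ref{prop:ties}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:tangent}]
Let $V_j=\sum_tv_{tjl_t}$. The $j$-th left-hand side of \eqref{eq:lin} is
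\[
\sum_ta_{tjl_t}+\frac{s_j\sqrt n}2+\frac{V_j}{2s_j\sqrt n}\ \ge\ g_j,
\]
with equality when $s_j=\sqrt{V_j/n}$. This proves the first claim.

By Assumption~\ref{ass}(c) and Hoeffding's inequality, with the stated probability we have $\sum_t\max_l(a_{tjl}-Lv_{tjl})\le nd_j/2$ for all $j$. On this event, consider a solution of $\bm g\le n\bm d$. If $V_j\ge n\underline s^2$, take $s_j=\sqrt{V_j/n}\in[\underline s,1]$. Otherwise $\sum_ta_{tjl_t}\le LV_j+nd_j/2\le3nd_j/4$, and any $s_j$ works because $\rho\le d_j/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
The LP is feasible, since rejecting everything uses at most $\rho\bm1\le\bm b$. Consider the fractional assignments that use, for each sampled request, only maximizers of $\bm w(\bm p,\bm s)^\top\bm f_l$. Their averages of $\bm f$ form a polytope. Each vertex is the unique maximizer of some linear functional $\bm w'$, and is therefore attained by the rule $(\bm w(\bm p,\bm s),\bm w')$.

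By complementary slackness, an optimal LP solution is such an assignment, and its slack is orthogonal to $\bm p$. Some finite mixture of these rules has the same average of $\bm f$. It has the same slack, because $\ta_l(\bm s)$ is an affine function of $\bm f_l$.
\end{proof}

\section{Proof of Lemma \ref{lem:stab}}\label{app:stab}

(a) The choices of a rule on $t$ requests are determined by the signs of at most $t(k+1)^2$ linear forms in $(\bm w,\bm w')\in\mathbb R^{4m+2}$. Hence there are at most $(Ct)^{4m+2}$ choice patterns. It follows that each coordinate of $\bm f_\pi$ ranges over a $[0,1]$-valued VC-subgraph class whose index is bounded in terms of $m$ and $k$. For such a class, the supremum of the deviation of a $t$-sample mean from its expectation has $L^4$ norm at most $Ct^{-1/2}$, where $C$ depends only on the index \cite[Theorems 2.6.7 and 2.14.1]{vw}. The case $t=0$ holds because $e(Q)\le\sqrt{2m+1}$ always.

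(b) Taking $l=0$ gives $D(\bm p;Q,\bm s,\bm b)\ge\|\bm p\|_1\ud/4$, while the value at $\bm0$ is at most $1$. So all minimizers lie in $\Lambda=\{\bm p\ge\bm0:\|\bm p\|_1\le4/\ud\}$, and likewise $\bm p^*\in\Lambda$. For $\bm p\in\Lambda$,
\begin{equation}\label{eq:growth}
D(\bm p)-D(\bm p^*)\ge c_*\|\bm p-\bm p^*\|^\gamma,\qquad |D(\bm p;\cP,\bm s,\bm d)-D(\bm p)|\le C\rho .
\end{equation}
The first inequality extends from Assumption~\ref{ass}(b) to the bounded set $\Lambda$ by convexity.

Let $\bm w_0=(1,-\bm p^*,\bm0)$, $\bm w_1=\bm w(\bm p,\bm s)$ and $\bm w_\theta=(1-\theta)\bm w_0+\theta\bm w_1$. Let $\pi(\theta)$ be the rule $(\bm w_\theta,\bm0)$. For every request,
\[
\max_l\bm w_1^\top\bm f_l-\max_l\bm w_0^\top\bm f_l=\int_0^1(\bm w_1-\bm w_0)^\top\bm f_{\pi(\theta)}\,d\theta .
\]
Apply $\E_Q-\E_{\cP}$. Since $c_l-\bm p^\top\ta_l(\bm s)$ differs from $\bm w_1^\top\bm f_l$ by a constant, we obtain
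\begin{equation}\label{eq:local}
\big|D(\bm p;Q,\bm s,\bm d)-D(\bm p;\cP,\bm s,\bm d)-\chi(Q)\big|\le e(Q)\big(\|\bm p-\bm p^*\|+C\rho\big),\quad\bm p\in\Lambda .
\end{equation}

Now let $\bm p$ be a minimizer and $x=\|\bm p-\bm p^*\|$. By \eqref{eq:growth} and \eqref{eq:local},
\[
0\ge D(\bm p;Q,\bm s,\bm b)-D(\bm p^*;Q,\bm s,\bm b)\ge c_*x^\gamma-C\rho-\delta x .
\]
Either $x^\gamma\le C\rho$, which gives $x\le Cr$, or $x>0$ and $x^{\gamma-1}\le C\delta$. In the second case $x^{1/(q-1)}\le C\delta$, because $x$ is bounded and $\gamma-1\le1/(q-1)$.

(c) The first bound follows from \eqref{eq:growth}. For the second, apply \eqref{eq:local} at a minimizer for $Q$ and at a minimizer for $\cP$. By (b), both are within $C(r+e(Q)^{q-1})$ of $\bm p^*$. Finally, $\rho\le Cr$. \qed

\section{Proofs of Theorem \ref{thm:upper} and Proposition \ref{prop:linear}}\label{app:upper}

Let $\tau\le n$ be the round in which the algorithm stops. Let $\mathcal F_t$ contain the history, the requests and the random choices through round $t$. The event $\{t<\tau\}$ and the quantities $\bm d_t,\bm s_t,\bm p_t,\pi_t,\bm z_t$ are determined by $\mathcal F_{t-1}$. Put $U^*=\max_{\bm s\in S}U(\cP,\bm s)\in[0,1]$.

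\paragraph{Feasibility.}
For $t<\tau$,
\begin{equation}\label{eq:incr}
\bm u_t-\bm d_t=\ta_{tl_t}(\bm s_t)-\E_{Q_{t-1}}\ta_{\pi_t}(\bm s_t)\in[-2,2]^m .
\end{equation}
As $n-t\ge8/\ud$, each update moves a coordinate of $\bm d_t$ by at most $\ud/4$. Thus $\|\bm d_\tau-\bm d\|_\infty\le3\ud/4$, and in particular $\bm d_\tau\ge\rho\bm1$. The update reads $(n-t)\bm d_{t+1}=(n-t+1)\bm d_t-\bm u_t$, so
\begin{equation}\label{eq:tele}
\sum_{t<\tau}\bm u_t=n\bm d-T_0\rho\bm1-(n-\tau+1)\bm d_\tau .
\end{equation}
Replacing $\bm s_t$ by $\hat{\bm s}$ adds at most $\rho\bm1$ in each of the first $T_0$ rounds. Each final rejection uses at most $\rho\bm1$. Therefore
\[
\sum_{t=1}^n\ta_{tl_t}(\hat{\bm s})\le\sum_{t<\tau}\bm u_t+T_0\rho\bm1+(n-\tau+1)\rho\bm1\le n\bm d ,
\]
and Proposition~\ref{prop:tangent} gives feasibility.

\paragraph{Remaining capacity.}
For $t<\tau$ let $\bar{\bm u}_t=\E[\bm u_t\mid\mathcal F_{t-1}]$. By \eqref{eq:incr}, $\|\bar{\bm u}_t-\bm d_t\|\le2e(Q_{t-1})$. We have
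\[
\bm d_{t\wedge\tau}-\bm d=-\frac{T_0\rho}n\bm1-\sum_{i<t\wedge\tau}\frac{\bm u_i-\bar{\bm u}_i}{n-i}-\sum_{i<t\wedge\tau}\frac{\bar{\bm u}_i-\bm d_i}{n-i}.
\]
The first term is $O(n^{-1/2})$. The second is a martingale whose $i$-th increment is at most $C/(n-i)$. By Azuma's inequality, its $L^4$ norm is at most $C(n-t+1)^{-1/2}$. By Lemma~\ref{lem:stab}(a), the $L^4$ norm of the third is at most
\[
\sum_{i<t}\frac C{\sqrt i\,(n-i)}\le\frac C{\sqrt{n-t+1}}\sum_{i<n}\frac1{\sqrt{i(n-i)}}\le\frac C{\sqrt{n-t+1}} .
\]
Hence $\E\|\bm d_{t\wedge\tau}-\bm d\|^4\le C(n-t+1)^{-2}$. If $n-t\ge8/\ud$, then $\tau\le t$ forces $\|\bm d_{t\wedge\tau}-\bm d\|>\ud/2$. Markov's inequality now gives
\begin{equation}\label{eq:stop}
\E(n-\tau+1)=\sum_{t=1}^n\Prob(\tau\le t)\le C .
\end{equation}
Also, $\delta_t=e(Q_{t-1})+\|\bm d_{t\wedge\tau}-\bm d\|$ has $L^4$ norm at most $C(t^{-1/2}+(n-t+1)^{-1/2})$. Since $q\le4$,
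\begin{equation}\label{eq:sum}
\sum_{t=1}^n\E\big(r\delta_t+\delta_t^q\big)\le C(r\sqrt n+\Sigma_n),\qquad\Sigma_n:=\sum_{t=1}^nt^{-q/2}.
\end{equation}

\paragraph{Online revenue.}
For $t<\tau$, the scheme $l_t$ maximizes $c_{tl}-\bm p_t^\top\ta_{tl}(\bm s_t)$, and $\bm p_t^\top\bm z_t=0$. Consequently,
\begin{align*}
\E\big[c_{tl_t}+\bm p^{*\top}(\bm d-\bm u_t)\mid\mathcal F_{t-1}\big]
&=D(\bm p_t;\cP,\bm s_t,\bm d)+(\bm p_t-\bm p^*)^\top(\bar{\bm u}_t-\bm d)\\
&\ge U(\cP,\bm s_t)-C(r\delta_t+\delta_t^q).
\end{align*}
Here we used $\|\bar{\bm u}_t-\bm d\|\le2\delta_t$ and Lemma~\ref{lem:stab}(b). By \eqref{eq:tele},
\[
\sum_{t<\tau}(\bm d-\bm u_t)=T_0\rho\bm1+(n-\tau+1)(\bm d_\tau-\bm d).
\]
Sum the previous inequality over $t<\tau$. Using \eqref{eq:stop}, \eqref{eq:sum} and $U(\cP,\bm1)\ge U^*-C\rho$, we get
\begin{equation}\label{eq:online}
\E\sum_tc_{tl_t}\ge nU^*-n\,\E\big[U^*-U(\cP,\hat{\bm s})\big]-C\big(T_0\rho+r\sqrt n+\Sigma_n\big).
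\end{equation}

\paragraph{Choice of the tangent.}
The distribution $\hat Q$ is formed from $M$ samples, and $\hat{\bm s}$ maximizes $U(\hat Q,\cdot)-\chi(\hat Q)$. Lemma~\ref{lem:stab}(a,c) gives
\[
\E\big[U^*-U(\cP,\hat{\bm s})\big]\le C\big(rM^{-1/2}+M^{-q/2}\big)\le CrM^{-1/2}.
\]
The last step needs $M\ge n^{1/(\gamma(q-1))}$. This holds because $M\ge T$ and
\[
\frac1{\gamma(q-1)}=\max\Big\{\frac1{3\gamma},\,1-\frac1\gamma\Big\}\le1-\frac1{3\gamma}.
\]

\paragraph{Hindsight revenue.}
On the event of Proposition~\ref{prop:tangent}, weak duality gives $\hat R_n\le n\max_{\bm s}U(Q_n,\bm s)$. The complement contributes at most $C$ to $\E\hat R_n$. Since $\E\chi(Q_n)=0$, Lemma~\ref{lem:stab}(a,c) yields $\E\hat R_n\le nU^*+C(r\sqrt n+\Sigma_n)$. Altogether,
\[
\Reg\le C\Big(\frac{T_0}{\sqrt n}+\frac{nr}{\sqrt M}+r\sqrt n+\Sigma_n\Big).
\]
If $T_0>0$, then $T_0=M=T$, and the first two terms have the same order. The third term is at most the second because $M\le n$. Finally, $\Sigma_n$ is $O(1)$ for $\gamma<2$, $O(\log(n+1))$ for $\gamma=2$, and $O(n^{1/2-1/(2\gamma-2)})$ for $\gamma>2$. In every case $\Sigma_n\le Cr\sqrt n$. This proves Theorem~\ref{thm:upper}. \qed

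\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Run the algorithm with $\ta=\bm a$ and $\rho=T_0=0$, so that $\bm s$ plays no role. The proof of Lemma~\ref{lem:stab}(b) then gives its conclusion with $r$ replaced by $0$. Thus \eqref{eq:online} becomes $\E\sum_tc_{tl_t}\ge nD(\bm p^*)-C\Sigma_n$. Weak duality gives $\E\hat R_n\le nD(\bm p^*)$.
\end{proof}

\section{Proof of Lemma \ref{lem:models}}\label{app:models}

In both models $\varepsilon\le1/8$ and $n^{-1/2}\le T^{-1/2}=o(\varepsilon)$. For $0\le u\le n$, the radicand in \eqref{eq:B} lies in $[n/4,3n/2]$. Differentiating gives, for large $n$,
\begin{equation}\label{eq:deriv}
\frac1{3\sqrt n}\le y'\le\frac1{\sqrt n},\qquad B''=-y''\ge\frac1{10n^{3/2}},\qquad\varepsilon\le-B'\le2\varepsilon,\qquad 0<B<\frac n4 .
\end{equation}
It follows that
\begin{equation}\label{eq:ch}
\frac1{6\sqrt n}\le c_\circ-\frac\varepsilon2\le\frac1{2\sqrt n},\qquad h+\vartheta=\frac14-\frac\varepsilon4+o(\varepsilon).
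\end{equation}
So all masses in Table~\ref{tab:models} are at least $1/10$, and all revenues lie in $[0,1]$. Assumption~\ref{ass}(c) holds because $a\le v=1$. It remains to check growth. We have $D'(p)=\frac14-\E[a\,\bm1\{c>pa\}]$ wherever the derivative exists.

\paragraph{Model I.}
Let $\eta=r/100$ and $p^*=\frac12+\eta$. By \eqref{eq:ch}, $c_\circ/\varepsilon\ge\frac12+\frac43r>p^*$. Therefore:
\begin{itemize}
\item for $p>p^*$, $D'\ge\frac14-\frac\varepsilon2\ge\frac3{16}$;
\item for $p^*-2\eta<p<p^*$, $D'=\frac14-(h+\vartheta)-\frac\varepsilon2\le-\frac\varepsilon8$;
\item for $p<p^*-2\eta$, $D'\le-\frac14$.
\end{itemize}
Let $0<x=|p-p^*|\le1$. If $p>p^*$ or $x>4\eta$, then $D(p)-D(p^*)\ge x/8$. Otherwise $x^{\gamma-1}\le r^{\gamma-1}=8\varepsilon$, so $D(p)-D(p^*)\ge\varepsilon x/8\ge x^\gamma/64$.

\paragraph{Model II.}
Here $D'$ is continuous and piecewise linear. On $(0,1)$, large requests contribute $\frac12+o(1)$ to $D''$. Small requests contribute $\frac14$ where $|p\varepsilon-c_\circ|<\varepsilon^2$, and $0$ elsewhere. So $\frac13\le D''\le1$. Since $D'(\frac12)=o(1)$, we have $p^*=\frac12+o(1)$. Thus $D(p)-D(p^*)\ge(p-p^*)^2/6$ on $[0,1]$. For $p>1$ the difference is at least $D(1)-D(p^*)\ge1/64$. \qed

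\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

All estimates are uniform in $|\vartheta|\le T^{-1/2}$. Among the $n$ online requests, let $n_s$ be the number of small ones, and let $n_+$ be the number of large ones with $\zeta>0$. Put $X=n_+-nh$.

Let $\mathcal G$ be the event that
\[
|n_s-n/2|\le n/16,\qquad|X|\le\varepsilon n/8,
\]
and at least $T/3$ of the first $T$ requests are small. In Model~II we also require $W\le\varepsilon n/4$, where
\[
W=\sup_{|x|\le3\varepsilon}\big|n(x)-n_++nx/2\big|
\]
and $n(x)$ counts the large requests with $\zeta>x$. We have $\varepsilon^2n=\Theta(n^{1/\gamma})$ and $\vartheta=o(\varepsilon)$. The inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz (DKW) therefore give $\Prob(\mathcal G^c)=o(1/n)$.

By \eqref{eq:deriv}, $B(0)-nh=nh-B(n/2)\ge\varepsilon n/4$. On $\mathcal G$ we also have $|B(n_s)-B(n/2)|\le\varepsilon n/8$, and hence
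\begin{equation}\label{eq:between}
B(n_s)\le n_+\le B(0)<n/4<n-n_s .
\end{equation}

\paragraph{Step 1: revenue as a function of one variable.}
Work on $\mathcal G$. Let $H_1(u)$ be the sum of the $u$ largest values of $\omega$, and let $H_2(b)$ be the sum of the $b$ largest values of $\zeta$. Interpolate both linearly. For $u\in[0,n_s]$, define $F=F_0+F_1$ by
\[
F_0(u)=c_\circ u+\tfrac12B(u),\qquad F_1(u)=H_1(u)+H_2(B(u)).
\]
Accepting no small requests or all of them, together with the best large requests that fit, shows that
\[
\hat R_n\ge\max\{F(0),F(n_s)\}-1 .
\]
Suppose that the policy accepts $u$ small requests and has violation $\Gamma=(g-n/4)^+$. The constraint has slope at least $1$ in the number of large requests, so the policy accepts at most $B(u)+\Gamma$ of them. Revenues lie in $[0,1]$, so it earns at most $F(u)+\Gamma$. Thus the loss $\mathcal L=\hat R_n-\sum_tc_{tl_t}+\Gamma$ satisfies
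\begin{equation}\label{eq:loss}
\mathcal L\ge\max\{F(0),F(n_s)\}-F(u)-1\quad\text{on }\mathcal G .
\end{equation}
We always have $\mathcal L\ge-n$, and $\E\mathcal L=\Reg+\Vio$.

\paragraph{Step 2: the effect of the arrivals.}
We claim that on $\mathcal G$ the function $F_1$ is $\frac1{400\sqrt n}$-Lipschitz, and that
\begin{equation}\label{eq:tilt}
F_1(0)-F_1(n_s)=\beta X+Z_1,\qquad\beta\ge c_*r,\qquad\E\big[|Z_1|\bm1_{\mathcal G}\big]\le C+o(r\sqrt n).
\end{equation}

In Model~I, $F_1(u)=\eta n_+-\eta|B(u)-n_+|$ with $\eta=r/100$. Its Lipschitz constant is at most $2\eta\varepsilon=1/(400\sqrt n)$. By \eqref{eq:between}, the identity in \eqref{eq:tilt} holds with $\beta=2\eta$ and $Z_1=\eta(B(n/2)-B(n_s))$. Moreover, $|Z_1|\le|n_s-n/2|/(400\sqrt n)$, which has bounded mean.

In Model~II, let $b\in[B(n_s),B(0)]$ be a non-integer. By \eqref{eq:deriv} and \eqref{eq:between}, $|b-n_+|\le2\varepsilon n_s\le9\varepsilon n/8$. The bound on $W$ gives $n(3\varepsilon)\le n_+-5\varepsilon n/4$ and $n(-3\varepsilon)\ge n_++5\varepsilon n/4$. So the $\lceil b\rceil$-th largest value of $\zeta$, which is $H_2'(b)$, lies in $[-3\varepsilon,3\varepsilon]$. It follows that
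\[
|F_1'|\le\varepsilon^2+6\varepsilon^2\le\frac1{400\sqrt n}.
\]
Almost surely $n(H_2'(b))=\lceil b\rceil-1$, so
\[
\big|H_2'(b)-2(n_+-b)/n\big|\le2(W+1)/n .
\]
Integrating over $[B(n_s),B(0)]$ gives the identity in \eqref{eq:tilt} with
\[
\beta=\frac{2(B(0)-B(n_s))}n\in\Big[\frac{7\varepsilon}8,\frac{9\varepsilon}4\Big],\qquad
|Z_1|\le|H_1(n_s)|+\beta\big(\varepsilon|n_s-n/2|+W+1\big).
\]
Since $\omega$ is centered, $\E|H_1(n_s)|\le\varepsilon^2\sqrt n\le1$. The number of values of $\zeta$ in $[-3\varepsilon,3\varepsilon]$ is binomial with mean $3\varepsilon n$, and given this number they are independent and uniform. The binomial variance and DKW then give $\E W\le C\sqrt{\varepsilon n}$. Hence $\E[|Z_1|\bm1_{\mathcal G}]=O(n^{1/8})=o(r\sqrt n)$. This proves the claim.

\paragraph{Step 3: the cost of mixing.}
The choice of $c_\circ$ gives $F_0(0)=F_0(n/2)$. By \eqref{eq:deriv} and \eqref{eq:ch}, on $[0,n]$ we have $|F_0'|\le1/(2\sqrt n)$ and $F_0''\ge1/(20n^{3/2})$. In particular, $Z_0=|F_0(n_s)-F_0(0)|$ has mean at most $1/4$.

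Let $u^\circ\in\{0,n_s\}$ be an endpoint nearest to $u$, and let $\mu=|u-u^\circ|$. On $\mathcal G$, $u(n_s-u)\ge\mu n_s/2\ge\mu n/5$. Comparing $F_0$ with its chord gives
\[
F_0(u)\le F_0(u^\circ)+Z_0-\frac{u(n_s-u)}{40n^{3/2}}\le F_0(u^\circ)+Z_0-\frac{\mu}{200\sqrt n}.
\]
The Lipschitz bound of Step~2 then yields $F(u)\le F(u^\circ)+Z_0-\mu/(400\sqrt n)$. Put $\sigma=1$ if $u^\circ=n_s$, and $\sigma=-1$ otherwise. By \eqref{eq:loss} and \eqref{eq:tilt},
\[
\mathcal L\ge\beta(\sigma X)^++\frac\mu{400\sqrt n}-1-2Z_0-|Z_1|\quad\text{on }\mathcal G .
\]

Put $\hat\sigma=1$ if the policy accepts more than half of the small requests in the first $T$ rounds, and $\hat\sigma=-1$ otherwise. If $\hat\sigma\ne\sigma$, then at least half of those requests count towards $\mu$, so $\mu\ge T/6$. In either case,
\begin{equation}\label{eq:commit}
\mathcal L\ge\min\Big\{c_*r(\hat\sigma X)^+,\ \frac T{2400\sqrt n}\Big\}-1-2Z_0-|Z_1|\quad\text{on }\mathcal G .
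\end{equation}

\paragraph{Step 4: the early choice is often wrong.}
Set $\Delta=1/(20\sqrt M)$ if $N\le n$, and $\Delta=0$ if $N>n$. For $\varsigma=\pm1$, let $\Prob_\varsigma$ refer to $\vartheta=\varsigma\Delta$.

If $N\le n$, then $\hat\sigma$ depends on at most $N+T\le2M$ requests and on independent randomness. The two request distributions differ by a transfer of mass $2\Delta$ between two sets, each of mass at least $1/10$, with the conditional distributions unchanged. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, which is at most $80\Delta^2$. By Pinsker's inequality, the two distributions of $\hat\sigma$ are within $\sqrt{80M\Delta^2}<1/2$ in total variation. If $N>n$, including the case of known $\cP$, they are identical. In both cases some sign $\varsigma$ has
\[
\Prob_\varsigma(\hat\sigma=\varsigma)\ge\tfrac14 .
\]

Fix this sign, and write $X=\varsigma n\Delta+X'+X''$. Here $X'$ and $X''$ are the centered contributions to $n_+$ from the first $T$ rounds and from the remaining rounds. By Chebyshev's inequality, $\Prob_\varsigma(|X'|>\sqrt n)\le T/n=o(1)$. The variable $X''$ is independent of $(\hat\sigma,X')$. It is a centered binomial with $n-o(n)$ trials and success probability in $[1/5,3/10]$. The Berry--Esseen theorem gives $\Prob_\varsigma(\varsigma X''\ge2\sqrt n)\ge c_*$ for large $n$. So, with probability at least $c_*$, the event $\mathcal G$ holds and
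\[
\hat\sigma X\ge n\Delta+\sqrt n\ge\frac n{20\sqrt M}.
\]

Finally, $T\ge nr^{2/3}$ gives $T/\sqrt n\ge nr/\sqrt T\ge\cR(n,N)$. Take expectations in \eqref{eq:commit}, using $\mathcal L\ge-n$ on $\mathcal G^c$. We obtain
\[
\Reg+\Vio\ge c_*\cR(n,N)-C-o(r\sqrt n).
\]
Since $\cR(n,N)\ge r\sqrt n$, the last term is absorbed by decreasing $c_*$. \qed

\end{document}
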